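# Default Logic and Bounded Treewidth: A Short Proof and a Double Exponential Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit a theorem of Fichte, Hecher, and Schindler on propositional default theories whose semi-primal graph has treewidth $k$. It states that the existence of a consistent stable extension can be decided in time linear in the theory and triple exponential in $k$. After a pre-computation of the same cost, the stable default sets can be listed with linear delay. We give a short proof. A deterministic procedure derives an extension by passing formulas between neighboring bags, and a dynamic program with a single rule guesses and checks the messages. The proof lowers the dependence on $k$ to double exponential. Under the exponential time hypothesis, it cannot be lowered to $2^{2^{o(k)}}$.

## 1 Introduction

Reiter's *default logic (DL)* [15] adds to classical logic rules that may be used as long as nothing contradicts them. The possible belief sets of a default theory are its *stable extensions*, and each is described by the rules that generate it, its *stable default set*. We consider deciding whether a consistent stable extension exists (Ext), and computing, counting, and enumerating stable default sets (CompSE, #SE, EnumSE). Already Ext is $\Sigma_2^p$-complete [7].

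Small treewidth makes these problems tractable. Meier et al. [14] showed this for Ext by means of Courcelle's theorem. Fichte, Hecher, and Schindler [6] obtained explicit bounds in terms of the treewidth $k$ of the semi-primal graph $S(D)$ of a theory $D$. Their dynamic programming (DP) algorithm solves Ext and CompSE in time
$$O\big(2^{2^{2^{k+4}}}\cdot\|S(D)\|\big),$$
and its tables support enumeration with linear delay and counting in time quadratic in the theory. A table row holds witness defaults, witness models, a family of witness proofs, and a family of counter-witnesses to minimality. Rows are updated in nine cases, using over a dozen auxiliary operations. We know of no other proof of these bounds. Lampis, Mengel, and Mitsou [10] replaced comparable algorithms for argumentation and abduction by reductions to quantified Boolean formulas, but did not treat DL.

*Contributions.* We prove the results of [6] with a different algorithm, whose dependence on $k$ is $2^{O(9^k)}$. This also answers the question in [6] whether the runtime can be improved. The proof has three steps.

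1. Once we guess which justifications are consistent, what remains is a monotone derivation.
2. This derivation can be carried out inside the bags, with only $2^{O(k)}$ messages along each edge of the decomposition.
3. The messages can be guessed and checked node by node. The derivation is deterministic, so each extension has exactly one such certificate.

No minimality test is needed, and hence no counter-witnesses. The only external result used for the upper bounds is an algorithm that finds a tree decomposition.

Each step adapts a classical idea. The first is the reduct characterization of extensions [13]. The second rests on the completeness of message passing on trees, known from acyclic databases [2] and from the partition-based reasoning of Amir and McIlraith [1]. The third is Hennie's method of crossing sequences [9]. Closest in spirit are the translation of DL into classical constraints by Ben-Eliyahu and Dechter [3], and algorithms for normal logic programs that certify derivations by orderings inside bags [5, 8]. Such orderings are in general not unique, whereas our certificates are. This is why the same tables also serve for counting and enumeration.

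## 2 Default Logic

All formulas are propositional, and $\mathrm{Th}(\cdot)$ denotes deductive closure. A *default* $d=\frac{\alpha(d)\,:\,\beta(d)}{\gamma(d)}$ consists of three arbitrary formulas, its *prerequisite*, *justification*, and *conclusion*. As in [6], a *default theory* is a finite set $D$ of defaults. A fact $w$ is written as $\frac{\top:\top}{w}$, which preserves the consistent stable extensions. We write $\|D\|$ for the length of $D$, and $\gamma(S)$ for the set of conclusions of $S\subseteq D$. For a set $E$ of formulas, let
$$\mathrm{ok}(E):=\{d\in D\mid \neg\beta(d)\notin E\}.$$

A *guess* is a set $J\subseteq D$. A set $S\subseteq D$ is *$J$-closed* if it contains every $d\in J$ with $\gamma(S)\models\alpha(d)$. Start from the empty set and keep adding defaults of $J$ whose prerequisite follows from the conclusions collected so far. Call the result $S_J$, and let $E_J:=\mathrm{Th}(\gamma(S_J))$. Then $S_J=\{d\in J\mid\alpha(d)\in E_J\}$. By induction along this process, $S_J$ is the least $J$-closed set, and $E_J$ is the least deductively closed set $F$ such that
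$$d\in J\ \text{ and }\ \alpha(d)\in F\quad\text{imply}\quad\gamma(d)\in F.\tag{1}$$

In this notation, Definitions 1 and 2 of [6] read as follows.

**Definition 1.** A set $E$ of formulas is a *stable extension* if $E=E_J$ for $J=\mathrm{ok}(E)$. A set $S\subseteq D$ is a *stable default set* if it is an inclusion-minimal $J$-closed set for $J=\mathrm{ok}(\mathrm{Th}(\gamma(S)))$.

Every stable extension $E$ is consistent. Otherwise $\mathrm{ok}(E)=\emptyset$, and then $E=\mathrm{Th}(\emptyset)$, a contradiction. We call a guess $J$ *correct* if $J=\mathrm{ok}(E_J)$.

**Lemma 1.** *The maps $J\mapsto E_J$ and $J\mapsto S_J$ are bijections from the correct guesses onto the stable extensions and onto the stable default sets, respectively.*

*Proof.* If $J$ is correct, then $J=\mathrm{ok}(E_J)=\mathrm{ok}(\mathrm{Th}(\gamma(S_J)))$. So $E_J$ and $S_J$ are stable, and each of them determines $J$. Conversely, a stable extension equals $E_J$, and a stable default set equals $S_J$, for the guess $J$ named in Definition 1. In both cases $J=\mathrm{ok}(E_J)$. ∎

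## 3 Deduction on TDs for Default Logic

In this section, we show how to derive the relevant part of $E_J$ for a given guess $J$ while reasoning in one bag at a time.

**Tree Decompositions.** A *tree decomposition (TD)* of a graph is a tree with root $r$ and a *bag* $\chi(t)$ of vertices for each node $t$. Each vertex and each edge must lie in some bag, and the nodes whose bags contain a given vertex must be connected. It follows that each clique lies in some bag. The *width* is $\max_t|\chi(t)|-1$, and the *treewidth* is the least width of a TD. For a graph with $n$ vertices and treewidth $k$, a TD of width $k$ with $O(n)$ nodes can be computed in time $2^{O(k^3)}\cdot n$ [4]. By copying bags, we may assume that each node has at most two children.

**Graph Representation of Default Theories.** The *semi-primal graph* $S(D)$ has the variables and the defaults of $D$ as vertices. For each default $d$ and each of its three formulas $f$, the set $\{d\}\cup\mathrm{Vars}(f)$ is a clique, and there are no other edges. We treat $\top$ and $\bot$ as formulas without variables. Simulating them by a fresh variable, as in [6], would only enlarge the graph.

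From now on, $S(D)$ has $n$ vertices and treewidth $k$, and we fix a TD as above. Let $X_t$ be the set of variables and $D_t$ the set of defaults in $\chi(t)$.

**Bag Formulas.** For a node $t$, the set $\Phi_t$ consists of

- the formula $\top$,
- all non-tautological clauses over $X_t$, viewed as sets of literals and including the empty clause, and
- the formulas $\alpha(d)$, $\neg\beta(d)$, and $\gamma(d)$ for $d\in D_t$.

Formulas of the last kind are labeled with $d$ and their role, so they count as separate elements even if they coincide with other formulas. Labels are ignored in entailment and in membership in a deductively closed set. We have
$$|\Phi_t|\le m:=1+3^{k+1}+3(k+1).$$
Every $\varphi\in\Phi:=\bigcup_t\Phi_t$ has two properties.

- **(P1)** The nodes $t$ with $\varphi\in\Phi_t$ are connected. For a labeled formula they form the subtree of its default, and otherwise the intersection of the subtrees of its variables (the whole tree if it has none).
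- **(P2)** There is a node $t$ with $\varphi\in\Phi_t$ and $\mathrm{Vars}(\varphi)\subseteq X_t$, called a *home* of $\varphi$. For a formula labeled with $d$, this holds because $\{d\}\cup\mathrm{Vars}(\varphi)$ is a clique.

The next lemma says that local reasoning finds every global consequence in $\Phi$ (cf. [1, 2]).

**Lemma 2.** *Let sets $Z_t\subseteq\Phi_t$ be given such that*

*(a) $Z_t=\mathrm{Th}(Z_t)\cap\Phi_t$ for every node $t$, and*

*(b) $Z_s\cap\Phi_t\subseteq Z_t$ for every ordered pair $s,t$ of adjacent nodes.*

*Let $K:=\bigcup_tZ_t$. Then $Z_t=\mathrm{Th}(K)\cap\Phi_t$ for every $t$.*

*Proof.* By (P1) and (b), $Z_t=K\cap\Phi_t$. So it suffices to find, for each $\varphi\in\Phi\setminus K$, a model of $K$ that falsifies $\varphi$.

We choose a model $\theta_t$ of $Z_t$ for every node $t$, moving outward from a home $h$ of $\varphi$. By (a), we can choose $\theta_h$ to falsify $\varphi$. Suppose that $\theta_s$ is chosen and $t$ is a new neighbor of $s$. Let $C\in\Phi_s\cap\Phi_t$ be the clause falsified by exactly those assignments that agree with $\theta_s$ on $X_s\cap X_t$. Since $\theta_s$ satisfies $Z_s$, we have $C\notin Z_s$, and so $C\notin Z_t$ by (b). By (a), some model $\theta_t$ of $Z_t$ falsifies $C$, that is, it agrees with $\theta_s$ on $X_s\cap X_t$.

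The nodes containing a variable are connected, so the restrictions $\theta_t|_{X_t}$ combine into one assignment $\theta$. A formula with home $t$ has the same value under $\theta$ as under $\theta_t$. Hence, by (P2), $\theta$ satisfies $K$ and falsifies $\varphi$. ∎

**The Derivation.** Listing 1 keeps a set $Z_t\subseteq\Phi_t$ at every node. The set is initially empty and persists between calls. At each node we fix, independently of $J$, an order on all instances of the steps (R1)–(R3). This makes the procedure deterministic. The *run on $J$* is the execution of $\mathrm{Close}(r,\{\top\})$.

> **Listing 1:** Procedure $\mathrm{Close}(t,Y)$ for a guess $J$.
>
> **In:** Node $t$, *argument* $Y\subseteq\Phi_t$. **Out:** The *answer* $Z_t$.
>
> 1. Add $Y$ to $Z_t$.
> 2. While one of the following steps is possible, perform the first possible one.
>    - **(R1)** For $\varphi\in\Phi_t\setminus Z_t$ with $Z_t\models\varphi$: add $\varphi$ to $Z_t$.
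>    - **(R2)** For $d\in J\cap D_t$ with $\alpha(d)\in Z_t$ and $\gamma(d)\notin Z_t$: add $\gamma(d)$ to $Z_t$.
>    - **(R3)** For a child $s$ with $Z_t\cap\Phi_s\not\subseteq Z_s$: add $\mathrm{Close}(s,Z_t\cap\Phi_s)\cap\Phi_t$ to $Z_t$.
> 3. Return $Z_t$.

In (R3), the set $Z_s$ is just the latest answer of $s$, or $\emptyset$ before the first call. So the behavior of node $t$ depends only on $J\cap D_t$, on its arguments, and on the answers of its children.

**Lemma 3.** *The run on $J$ terminates. It calls each node $t$ at least once and at most $m$ times, and the last answer of $t$ is $E_J\cap\Phi_t$.*

*Proof.* Each call to $t$ and each step (R1) or (R2) at $t$ enlarges $Z_t$. This gives termination and the bound $m$. Every node is called, because (R3) passes $\top$ down the whole tree. As $E_J$ is deductively closed and satisfies (1), only formulas of $E_J$ are ever added.

When the last call to $t$ returns, no step is possible at $t$, and the sets of $t$ and its children never change again. So the final sets satisfy (a). They satisfy (b) from parent to child since (R3) is impossible, and from child to parent since the parent has absorbed the child's last answer. Lemma 2 gives $Z_t=F\cap\Phi_t$ for $F:=\mathrm{Th}(\bigcup_sZ_s)\subseteq E_J$. Every default lies in some bag, and (R2) is impossible there. Thus $F$ satisfies (1), and so $F=E_J$. ∎

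## 4 Computing Stable Default Sets

In this section, we handle all guesses at once by guessing the calls that each node receives.

A *log* at $t$ is a sequence $L=((Y_1,A_1),\dots,(Y_\ell,A_\ell))$ with $1\le\ell\le m$, consisting of arguments $Y_i\subseteq\Phi_t$ and answers $A_i\subseteq\Phi_t$. At the root we require $\ell=1$ and $Y_1=\{\top\}$. By Lemma 3, a run produces a log at every node. We let
$$J(L):=\{d\in D_t\mid\neg\beta(d)\notin A_\ell\}.$$

Given a log $L$ at $t$ and a log $L_s$ at each child $s$, we can *replay* node $t$ in isolation. Starting from empty sets, we execute $\mathrm{Close}(t,Y_1),\dots,\mathrm{Close}(t,Y_\ell)$ with $J(L)$ in place of $J\cap D_t$. The $i$-th call to a child $s$ is not executed. It receives the $i$-th answer in $L_s$, which also becomes the value of $Z_s$. If there is no such answer, the replay fails.

**Definition 2.** The log $L$ *fits* the logs $(L_s)_s$ of the children if

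- **(F1)** $J(L)\cap D_s=J(L_s)\cap D_t$ for each child $s$, and
- **(F2)** the replay returns $A_1,\dots,A_\ell$, and it sends to each child $s$ exactly the sequence of arguments in $L_s$.

A *certificate* is a family $(L_t)_t$ of logs, one per node, in which every log fits the logs of the children.

**Example 1.** Let $D$ consist of $d_1=\frac{a:\top}{b}$ and $d_2=\frac{b:\top}{a}$. Take a root with bag $\{a,b,d_1\}$ and one child with bag $\{a,b,d_2\}$. In $\mathrm{Th}(\{a,b\})$ the two defaults support each other, but no certificate can claim this circular derivation. The replay at the root forces the first argument of the child to be $\{\top\}$. The replay at the child forces the answer $\{\top\}$, and then the root stops. So there is one certificate, and it represents the only stable extension, $\mathrm{Th}(\emptyset)$.

**Lemma 4.** *Mapping $J$ to the logs of the run on $J$ is a bijection from the correct guesses onto the certificates.*

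*Proof.* By Lemma 3, the logs $L_t$ of the run on any guess $J$ satisfy
$$J(L_t)=\mathrm{ok}(E_J)\cap D_t.\tag{2}$$
If $J$ is correct, then $J(L_t)=J\cap D_t$. So the logs determine $J$ and satisfy (F1). They satisfy (F2), because each replay repeats what the node did in the run.

Conversely, let $(L_t)_t$ be a certificate. The nodes containing a default are connected, so by (F1) there is a guess $J$ with $J\cap D_t=J(L_t)$ for all $t$. We prove the following claim by induction from the leaves.

*With guess $J$ and initially empty sets, calling $t$ on the arguments of $L_t$ in order produces the log $L_u$ at every node $u$ of the subtree of $t$.*

Compare this execution at $t$ with the replay of $t$. They can diverge only by receiving different answers from a child. Suppose that they agree until the $i$-th call to a child $s$ is issued. By (F2), $s$ has then received the first $i$ arguments of $L_s$. Nothing else affects the subtree of $s$, so by induction $s$ returns the $i$-th answer of $L_s$, as in the replay. Hence the two executions agree throughout. By (F2), $t$ has log $L_t$, and each child $s$ receives exactly the arguments of $L_s$. The induction hypothesis covers the remaining nodes, which proves the claim.

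At the root, the claim says that the certificate consists of the logs of the run on $J$. By (2), $J\cap D_t=\mathrm{ok}(E_J)\cap D_t$ for all $t$, so $J$ is correct. ∎

It remains to find the certificates. Listing 2 does this with the same rule at every node. At a leaf, the product in Line 1 consists of the empty tuple.

> **Listing 2:** Algorithm $\mathcal{LOG}$.
>
> **In:** Theory $D$ and the TD of $S(D)$. **Out:** Tables $\tau_t$ with lists of origins.
>
> For each node $t$ in post-order:
>
> 1. For each log $L$ at $t$, let $\mathrm{orig}_t(L)$ list all tuples in $\prod_{s\text{ child of }t}\tau_s$ that $L$ fits.
> 2. Let $\tau_t:=\{L\mid\mathrm{orig}_t(L)\text{ is not empty}\}$.

We now state correctness, enumeration, and runtime. Time is measured on a random access machine, and origins are stored as pointers to table rows.

**Theorem 1.** *A default theory $D$ has a consistent stable extension if and only if $\tau_r\neq\emptyset$. Hence $\mathcal{LOG}$ solves* Ext.

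*Proof.* By induction, $L\in\tau_t$ if and only if $L$ extends to a family of logs on the subtree of $t$ that fits at every node. So $\tau_r\ne\emptyset$ if and only if a certificate exists. Now apply Lemmas 4 and 1. ∎

**Theorem 2.** *From the output of $\mathcal{LOG}$, the stable default sets of $D$ can be listed without repetition and with delay $O(n)$, where the constant does not depend on $k$. This solves* EnumSE *and* CompSE.

*Proof.* As in [6], we follow origins. Choose $L_r\in\tau_r$. Then, for each node $t$ in pre-order, choose an entry of $\mathrm{orig}_t(L_t)$, which fixes the logs of the children. Each of these lists of origins is nonempty, and the sequences of choices correspond one-to-one to the certificates. We go through the sequences lexicographically: advance the last choice that can be advanced, and reset each later choice to the first entry of its list. This takes time $O(n)$ per certificate.

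By Lemmas 4 and 1, each stable default set $S_J$ belongs to exactly one certificate. To output it, fix for each default $d$ a node $t$ with $d\in D_t$. Since $J$ is correct, Lemma 3 shows that $d\in S_J$ if and only if the last answer in $L_t$ contains $\alpha(d)$ but not $\neg\beta(d)$. This takes two lookups per default. ∎

**Theorem 3.** *Let $S(D)$ have $n$ vertices and treewidth $k$. After time $O(2^k\cdot\|D\|)$ for reading $D$ and tabulating its formulas, the TD and the output of $\mathcal{LOG}$ can be computed in time*
$$2^{O(9^k)}\cdot n\ \subseteq\ O\big(2^{2^{2^{k+4}}}\cdot\|S(D)\|\big).$$
*Further, #SE can be solved in additional time $2^{O(9^k)}\cdot n^2$.*

The bound in [6] does not charge for reading and evaluating formulas. We list this cost separately because $S(D)$ does not record their length. The total time for the tables is linear in $\|D\|$.

*Proof.* Each formula of $D$ has at most $k$ variables. So we can build $S(D)$ and all truth tables in time $O(2^k\|D\|)$. The time for computing the TD [4] is within the stated bound.

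There are at most $\Lambda:=m\cdot4^{m^2}$ logs at a node, and hence at most $\Lambda^3$ tests of Definition 2 per node. A replay has $O(m)$ steps, each of which needs at most $m$ entailment tests. These involve at most $(k+1)(3k+1)$ variables and are decided by trying all assignments. So a node costs $2^{O(m^2)}=2^{O(9^k)}$. For every constant $c$, we have $c\cdot9^k\le2^{2^{k+4}}$ for all but finitely many $k$, which gives the inclusion.

For counting, compute bottom-up
$$c_t(L):=\sum_{(L_s)_s\in\mathrm{orig}_t(L)}\ \prod_sc_s(L_s).$$
Then $\sum_{L\in\tau_r}c_r(L)$ is the number of certificates, and thus of stable default sets. If the subtree of $t$ has $n_t$ nodes, then $c_t(L)\le\Lambda^{n_t}$ has $O(m^2n_t)$ bits. An addition therefore costs $O(m^2n)$, and a multiplication at a node with children $s,s'$ costs $O(m^4n_sn_{s'})$. The products $n_sn_{s'}$ sum to $O(n^2)$, because two nodes have only one lowest common ancestor. With $O(\Lambda^3)$ operations per node, the bound follows. ∎

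The second exponential is unlikely to be avoidable. The following complement is not needed for Theorems 1–3 and is proved in the appendix.

**Proposition 1.** *Unless the exponential time hypothesis (ETH) fails,* Ext *cannot be solved in time $2^{2^{o(k)}}\cdot\|D\|^{O(1)}$, where $k$ is the treewidth of $S(D)$.*

## 5 Conclusion

We obtained the results of Fichte, Hecher, and Schindler by recording the messages of one deterministic derivation. Since the derivation starts from nothing, it produces a least fixed point, and minimality never has to be tested. A table row is therefore one short sequence of sets instead of a family of counter-witnesses. This shortens the proof and removes one exponential. It also avoids nested quantifiers, whose alternations determine the height of the tower in general-purpose bounds [12].

We did not optimize the base in $2^{O(9^k)}$, and Proposition 1 leaves its best value open. Our argument does not cover disjunctive defaults, for which a guess no longer determines a unique least closure.

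## A Proof of the Lower Bound

We use a theorem of Lampis and Mitsou [11], as stated in [10, Theorem 3.3]. Consider formulas $\forall U\exists V\psi$ with $N$ variables, where $\psi$ is a CNF whose primal graph (joining variables that share a clause) has treewidth $w$. Unless ETH fails, their truth cannot be decided in time $2^{2^{o(w)}}2^{o(N)}$. The reduction below is modeled on Gottlob's [7].

*Proof of Proposition 1.* Delete repeated and tautological clauses, so that $\psi$ has length $2^{O(w)}N$. Take a fresh variable $z$, and let $D$ consist of
$$\frac{\top:x}{x},\quad\frac{\top:\neg x}{\neg x}\quad(x\in U),\qquad\frac{\top:\top}{C\vee z}\quad(C\text{ a clause of }\psi),\qquad\frac{\top:\neg z}{\bot}.$$
Take a TD of width $w$ of the primal graph and add $z$ to all bags. For each default, attach a leaf bag consisting of the default and its variables to a bag that contains these variables. This shows $k\le w+2$.

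For an assignment $\sigma$ to $U$, viewed as a set of literals, let $F_\sigma:=\mathrm{Th}(\sigma\cup\{C\vee z\mid C\in\psi\})$. This set is consistent, and it contains $z$ if and only if $\sigma\wedge\psi$ is unsatisfiable.

If $z\in F_\sigma$, then $\mathrm{ok}(F_\sigma)$ consists of the clause defaults and the defaults for the literals of $\sigma$, so $F_\sigma$ is stable. Conversely, let $E$ be stable and hence consistent. It contains exactly one of $x$ and $\neg x$ for each $x\in U$, which defines an assignment $\sigma$. It also contains $z$, since otherwise the last default would yield $\bot$. So $\mathrm{ok}(E)$ is again the set just described, and $E=F_\sigma$.

Thus $D$ has a stable extension if and only if $\forall U\exists V\psi$ is false. An algorithm for Ext with the stated runtime would decide this formula in time $2^{2^{o(w)}}N^{O(1)}$, contradicting ETH. ∎
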